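# Minimax Bounds for Kernel Regression with Non-Identical Sampling and a Second Moment under the Limit Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study least squares regression from T independent samples whose marginals approach a known nonatomic limit. The kernel is only continuous, the regression function lies in a source ball, and the second moment of the output is bounded by M² only under the limit distribution. The radius of the ball is at most a fixed multiple of M. When the marginals converge in the dual of Cˢ with s > 0, we show that no estimator is consistent, however fast the convergence. When they lie within total variation distance δ of the limit, we show that the minimax risk has order Φ(M/√T) + ω(M√δ) for every kernel, with no logarithmic factor. Here Φ is the error of optimal linear recovery from data perturbed in L¹, and ω is the L¹ to L² modulus of continuity of the ball. We then construct kernels with the same eigenvalues and uniformly bounded eigenfunctions that tolerate polynomially different amounts of drift.*

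**Keywords:** Indefinite Kernel; Non-Identical Sampling; Unbounded Hypothesis; Minimax Lower Bound; Optimal Recovery; Learning Rates

## 1. Introduction

This paper determines how well one can learn from non-identical samples when the noise is controlled only under their limit distribution.

Let $(X,d)$ be a compact metric space and $\rho$ a probability distribution on $Z=X\times\mathbb R$ with marginal $\mu$. We wish to estimate $f_\rho(x)=\int y\,d\rho(y|x)$ in $L^2(\mu)$ from samples $\{(x_t,y_t)\}_{t=1}^T$. For a continuous kernel $K$, which may be indefinite or asymmetric, coefficient regularization returns $f_{z,\lambda}=\sum_j c_jK(\cdot,x_j)$, where $c$ minimizes

$$\frac1T\sum_{t=1}^T\Big(\sum_{j=1}^Tc_jK(x_t,x_j)-y_t\Big)^2+\lambda T\sum_{j=1}^Tc_j^2. \tag{1.1}$$

Rates for i.i.d. samples were obtained in [2,3], and optimal ones in [4] under a further condition on the singular functions of $K$.

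Smale and Zhou [5] allowed the marginals to vary and to converge in the dual of a Hölder space. Scheme (1.1) was studied in this setting for bounded outputs in [6], and under a moment hypothesis on $\rho(\cdot|x)$, uniform in $x$, in [7]. Chang and Luo [1] replace that hypothesis by the single inequality $\int y^2d\rho\le M^2$. For exponentially convergent marginals and source exponent $1/2<r\le3/2$, their Theorem 5 states a rate whose best value is $T^{-(2r-1)/(4r+4)}$.

We ask what any estimator can achieve under their moment condition. Nothing in it limits the noise on a set of very small $\mu$-measure, and the sampling marginals may charge such a set. For a positive Hölder exponent this makes learning impossible, so [1, Theorem 5] is false as stated. For exponent zero, which is total variation, we find the order of the minimax risk for each kernel and each nonatomic $\mu$.

Recent sharp results use stronger control of the noise or of the shift. Mollenhauer et al. [8] treat heavy tails with bounded conditional moments, and Ma et al. [9] treat covariate shift with conditions on the likelihood ratio. Pathak et al. [10] characterize the risk over ellipsoids under random design without drift. Closest to our main theorem, Li and Neykov [11] determine the risk under contamination at level $\delta$ for a known marginal. They assume a bounded conditional variance and a Bernstein condition on the class, and their contamination term is $\sqrt\delta$. They point out that an unconditional variance bound does not suffice for their argument. Under that weaker bound we find a term that depends on the class and can be polynomially larger. A different impossibility theorem for non-i.i.d. inputs under a moment constraint appears in [12].

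## 2. Assumptions and Main Results

Throughout, $\mu$ is nonatomic and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. The samples are independent. The $t$-th has marginal $\mu_t$ and conditional distribution $\rho(\cdot|x)$. We write $\|h\|_{C^s}=\|h\|_\infty+\sup_{x\ne u}|h(x)-h(u)|/d(x,u)^s$.

**Definition 1.** The marginals have *drift $(\delta_t)$ of order* $s\in(0,1]$ if $\|\mu_t-\mu\|_{(C^s)^*}\le\delta_t$ for all $t$. They have drift $(\delta_t)$ of order $0$ if $d_{TV}(\mu_t,\mu)\le\delta_t$ for all $t$.

The $(C^0)^*$ distance between probability measures is $\frac23d_{TV}$. Thus the assumption of [1] is a geometrically decreasing drift of some order $s\in[0,1]$.

**Unbounded hypothesis:**

$$\int_Zy^2\,d\rho\le M^2. \tag{2.1}$$

Let $k=\sup|K|$, let $L_K$ be the integral operator of $K$ on $L^2(\mu)$, and let $L=L_KL_K^*\neq0$. This is the operator $L_{\tilde K}$ of [1]. Its positive eigenvalues are $k^2\ge\lambda_1\ge\lambda_2\ge\cdots$, with continuous orthonormal eigenfunctions $e_j$. Fix $r,R>0$ and put

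$$A=RL^r,\qquad \mathcal F=\{Ah:\|h\|_2\le1\},\qquad q=\min\{r,1/2\}.$$

To leave room for noise in (2.1), we assume throughout that

$$Rk^{2r}\le M/2. \tag{2.2}$$

In particular $\|A\|\le M/2$. A problem is *admissible* if it has the prescribed drift, satisfies (2.1), and has $f_\rho\in\mathcal F$. The minimax risk is

$$\mathcal R_T=\inf_{\hat f}\ \sup_{\text{admissible}}\ \mathbb E\|\hat f-f_\rho\|_2 .$$

The estimator may depend on $K,\mu,r,R,M$ and $(\delta_t)$.

For a bounded Borel map $g$ from $X$ into a finite dimensional subspace of $L^2(\mu)$, write

$$Gf=\int_X f(x)g(x)\,d\mu(x),\qquad |g|=\sup_x\|g(x)\|_2 .$$

Then $\|Gf\|_2\le|g|\,\|f\|_1$.

**Definition 2.** For $\eta\ge0$, let

$$\Phi(\eta)=\inf_g\big\{\|A-GA\|+\eta|g|\big\},\qquad \omega(\eta)=\sup\{\|f\|_2:f\in\mathcal F,\ \|f\|_1\le\eta\}.$$

**Proposition 3.** *Both functions are nondecreasing. For $a\ge1$ we have $\Phi(a\eta)\le a\Phi(\eta)$ and $\omega(a\eta)\le a\omega(\eta)$. For $\eta>0$,*

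$$\min\{\eta,\|A\|\}\le\omega(\eta)\le\Phi(\eta)\le2R^{\frac1{2r+1}}(k\eta)^{\frac{2r}{2r+1}}. \tag{2.3}$$

*Proof.* Monotonicity and scaling follow from the definitions. The first inequality follows by taking a multiple of $e_1$, and the second from $f=(f-Gf)+Gf$.

The functions $\psi_j=L_K^*e_j/\sqrt{\lambda_j}$ are orthonormal, and $\sqrt{\lambda_j}e_j(x)=\langle K(x,\cdot),\psi_j\rangle$. Bessel's inequality gives

$$\sum_j\lambda_je_j(x)^2\le k^2. \tag{2.4}$$

The choice $g(x)=\sum_{\lambda_j>\lambda}e_j(x)e_j$ therefore yields $\Phi(\eta)\le R\lambda^r+k\eta/\sqrt\lambda$. Take $\lambda=(k\eta/R)^{2/(2r+1)}$. ∎

Our first theorem concerns positive Hölder exponents.

**Theorem 4.** *Let $0<s\le1$ and $0<\zeta<1$, and let $(\delta_t)$ be any positive sequence. There are two admissible problems, independent of $T$, such that every estimator at every sample size has expected error at least $(1-\zeta)\|A\|$ on one of them. They have conditionally Gaussian outputs and share their marginals, each of which has a bounded density with respect to $\mu$. Consequently $\mathcal R_T=\|A\|$ for all $T$, and the zero estimator is minimax.*

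**Remark 5.** Take a nonzero smooth kernel on $[0,1]$, Lebesgue measure and $\delta_t=2^{-t}$. For $1/2<r\le3/2$, both problems satisfy every hypothesis of [1, Theorem 5], so that theorem fails for $s>0$. Its proof bounds $\mathbb Ey_t^2$ by $M^2$, which (2.1) does not imply.

The stated bound for (1.1) also fails for $s=0$. Let $K\equiv1$ on $[0,1]$, so that $f_{z,\lambda}=(1+\lambda)^{-1}T^{-1}\sum_t y_t$. Let $y=\pm\frac M2x^{-1/3}$ with a fair sign. Give $\mu_1$ the density $1-\delta_1+\frac{\delta_1}3x^{-2/3}$ with $0<\delta_1\le1$, and let $\mu_t=\mu$ for $t>1$. Then (2.1) holds and $f_\rho=0$, but $\mathbb E\|f_{z,\lambda}\|_2=\infty$.

Other estimators do learn when $s=0$. The following is our main result.

**Theorem 6.** *Let $s=0$, $1\ge\delta_1\ge\delta_2\ge\cdots\ge0$ and $T\ge4$. There are absolute constants $c,C>0$ such that*

$$c\Big\{\Phi\Big(\frac M{\sqrt T}\Big)+\omega\big(M\sqrt{\delta_T}\big)\Big\}\le\mathcal R_T\le C\Big\{\frac1{\sqrt q}\,\Phi\Big(\frac M{\sqrt T}\Big)+\omega\big(M\sqrt{\delta_{\lceil T/2\rceil}}\big)\Big\}.$$

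*The lower bound holds even if every $\mu_t$ is required to have a bounded density with respect to $\mu$.*

**Remark 7.** By Proposition 3, the two sides have the same order whenever $\delta_{\lceil T/2\rceil}=O(\delta_T+1/T)$. This covers constant, polynomial and exponential drift. If $\delta_t=O(1/t)$, the risk has its i.i.d. order $\Phi(M/\sqrt T)$, which is $O(T^{-r/(2r+1)})$ by (2.3).

The next theorem shows that the condition $\delta_t=O(1/t)$ is sharp for some kernels and not for others with the same spectrum.

**Theorem 8.** *Let $\mu$ be Lebesgue measure on $\mathbb R/\mathbb Z$, let $\beta>1$, and put $\alpha=2r\beta$. For each $\vartheta\in[0,1]$ there are distinct positive integers $n_j$ such that the indefinite kernel*

$$K(x,u)=2\sum_{j\ge1}(-1)^jj^{-\beta}\cos2\pi n_j(x-u)$$

*satisfies*

$$\Phi(\eta)\asymp\eta^{\frac{2\alpha}{2\alpha+1}},\qquad\omega(\eta)\asymp\eta^{\frac{2\alpha}{2\alpha+\vartheta}}\qquad(0<\eta\le M).$$

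*Hence, under (2.2) and drift $\delta_t=t^{-b}$ of order $0$ with $b>0$,*

$$\mathcal R_T\asymp T^{-\frac\alpha{2\alpha+1}}+T^{-\frac{b\alpha}{2\alpha+\vartheta}}.$$

*The i.i.d. rate is retained exactly when $b\ge(2\alpha+\vartheta)/(2\alpha+1)$. One may take $n_j=j$ for $\vartheta=1$ and $n_j=2^{j-1}$ for $\vartheta=0$. The implied constants do not depend on $\eta$ or $T$.*

**Remark 9.** These kernels share their eigenvalues, and their eigenfunctions are bounded by $\sqrt2$. They also share the function $\sum_j\lambda_je_j(x)^2/(\lambda_j+\lambda)$, so neither the effective dimension nor its supremum version distinguishes them. Their thresholds fill the interval $[2\alpha/(2\alpha+1),1]$. By (2.3), this is the whole range possible when $\Phi$ has the stated order.

## 3. Error Analysis

We bound the sample error and the measure error from below, and then construct an estimator that matches both bounds. The letter $C$ denotes absolute constants.

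### 3.1 Lower Estimate for the Sample Error

We choose a Gaussian prior and a variance function by duality. Gaussian priors are used for ellipsoids under random design in [10]. Here we also optimize the variance function, which (2.1) constrains only on average.

Fix $\eta>0$ and a positive integer $N\le\operatorname{rank}L$. Put $\phi=(e_1,\dots,e_N)^\top$, $a_j=R\lambda_j^r$ and $D=\operatorname{diag}(a_1,\dots,a_N)$, with $a_j=0$ beyond the rank. Consider all pairs $(Q,w)$ such that

- $Q=D\Sigma D$, where $\Sigma$ is positive definite with trace one;
- $w\ge1/2$ is a bounded Borel function with $\int w\,d\mu=1$.

Define

$$S=\Big(Q^{-1}+\eta^{-2}\int\frac{\phi\phi^\top}{w}\,d\mu\Big)^{-1},\qquad V_N=\sup_{Q,w}\operatorname{tr}S.$$

Note that $\operatorname{tr}S\le\operatorname{tr}Q\le\|A\|^2$.

**Lemma 10.** $\Phi(\eta)\le\sqrt{3V_N}+(1+\sqrt2\|A\|/\eta)\,a_{N+1}$.

*Proof.* For $b\in L^2(\mu;\mathbb R^N)$, put $P_b=\int b\phi^\top d\mu$ and

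$$J(b;Q,w)=\operatorname{tr}\big[(I-P_b)Q(I-P_b)^\top\big]+\eta^2\int w|b|^2d\mu .$$

For $b=\eta^{-2}S\phi/w$ we have $I-P_b=SQ^{-1}$, and hence $J=\operatorname{tr}(SS^{-1}S)=\operatorname{tr}S$. Since $w\ge1/2$, this $b$ lies in the weakly compact ball $\mathcal B=\{b:\eta^2\int|b|^2d\mu\le2\|A\|^2\}$.

Fan's theorem [13] permits the exchange of a minimum over a compact convex set and a supremum over a convex set, provided the function is convex and lower semicontinuous in the first variable and concave in the second. Our $J$ is convex and weakly lower semicontinuous in $b$, and affine in $(Q,w)$. So there is one $b\in\mathcal B$ with $J(b;Q,w)\le V_N$ for all $(Q,w)$.

Take the supremum over $\Sigma$ and over the weights $w=\frac12+\frac{1_U}{2\mu(U)}$ with $\mu(U)>0$. This gives

$$\|(I-P_b)D\|^2+\tfrac12\eta^2\operatorname{ess\,sup}|b|^2\le V_N\le\|A\|^2 .$$

Modify $b$ on a null set so that its supremum equals its essential supremum, and let $g(x)=\sum_jb_j(x)e_j$. Splitting $L^2(\mu)$ into the span of $e_1,\dots,e_N$ and its complement gives

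$$\|A-GA\|\le\|(I-P_b)D\|+(1+|g|)a_{N+1}.$$

The lemma follows from $u+v\le\sqrt{3(u^2+v^2/2)}$. ∎

**Proposition 11.** *Even with $\mu_t=\mu$ for all $t$, we have $\mathcal R_T\ge\Phi(M/\sqrt T)/3500$.*

*Proof.* Let $\eta=M/\sqrt T$ and fix $(Q,w)$. Draw $\theta\sim\mathcal N(0,Q/100)$. Given $\theta$ and $x$, let $y$ be Gaussian with mean $\theta^\top\phi(x)$ and variance $M^2w(x)/100$. This problem is admissible when $|D^{-1}\theta|\le1$. By Markov's inequality, that condition fails with probability at most $1/100$.

The posterior law of $\theta$ is Gaussian with covariance $S_x/100$, where

$$S_x^{-1}=Q^{-1}+M^{-2}\sum_t\frac{\phi(x_t)\phi(x_t)^\top}{w(x_t)},\qquad \mathbb ES_x^{-1}=S^{-1}.$$

The Cauchy–Schwarz inequality gives $(\operatorname{tr}S)^2\le\operatorname{tr}S_x\cdot\operatorname{tr}(SS_x^{-1}S)$, and the last factor has mean $\operatorname{tr}S$. Thus $\operatorname{tr}S_x\ge\frac12\operatorname{tr}S$ with probability at least $1/2$.

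A centered Gaussian vector $\xi$ satisfies $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. By the Paley–Zygmund inequality, $|\xi|^2\ge\frac12\mathbb E|\xi|^2$ with probability at least $1/12$. By symmetry, for each fixed $v$ we have $|\xi-v|^2\ge\frac12\mathbb E|\xi|^2$ with probability at least $1/24$.

Apply this to the posterior. Any estimator of $\theta$ has error at least $\sqrt{\operatorname{tr}S}/20$ with probability at least $1/48$. Since $1/48-1/100>1/100$, we obtain $\mathcal R_T\ge\sqrt{V_N}/2000$. Now use Lemma 10 and let $N$ increase to the rank of $L$, so that $a_{N+1}\to0$. ∎

### 3.2 Lower Estimate for the Measure Error

Suppose $\mathbb P_\pm$ are mixtures of sample laws of problems with regression functions $\pm f$. Since $\|\hat f-f\|_2+\|\hat f+f\|_2\ge2\|f\|_2$, every estimator satisfies

$$\max_\pm\mathbb E_\pm\|\hat f\mp f\|_2\ge\big(1-d_{TV}(\mathbb P_+,\mathbb P_-)\big)\|f\|_2. \tag{3.1}$$

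The next lemma shows that a change of marginals can imitate corrupted outputs. We write $[a]$ for the point mass at $a$.

**Lemma 12.** *Let $\rho$ have marginal $\mu$, regression function $f$ and $\int y^2d\rho<M^2$. Let $\ell\in L^2(\mu)$, and let $\gamma:X\to[0,1/2]$ have integral $\bar\gamma>0$. Let $P$ have marginal $\mu$ and conditional distribution*

$$(1-\gamma(x))\rho(\cdot|x)+\gamma(x)[\ell(x)].$$

*Then $P^{\otimes T}$ is a total variation limit of finite mixtures of sample laws. Each law in the mixtures comes from a problem satisfying (2.1), with regression function $f$ and with marginals of bounded density such that $d_{TV}(\mu_t,\mu)\le\bar\gamma$.*

*Proof.* Partition $X$ into Borel sets $X_1,\dots,X_N$ of measure $1/N$. Draw $j_1,\dots,j_T$ independently with $\mathbb P(j_t=i)=\bar\gamma^{-1}\int_{X_i}\gamma\,d\mu$, and put $U=\bigcup_tX_{j_t}$. Let $\mu_t$ have the density

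$$1-\gamma+\bar\gamma\,\frac{\gamma1_{X_{j_t}}}{\int_{X_{j_t}}\gamma\,d\mu}. \tag{3.2}$$

It is bounded, and $d_{TV}(\mu_t,\mu)\le\bar\gamma$.

Fix $0<\tau<1$. Keep $\rho(\cdot|x)$ for $x\notin U$, and on $U$ replace it by

$$(1-\tau)[\ell(x)]+\tau\big[\ell(x)+(f(x)-\ell(x))/\tau\big].$$

This law has mean $f(x)$. Its second moment is an integrable function of $x$ that does not depend on $N$. As $\mu(U)\le T/N$, condition (2.1) holds for all choices of $j_1,\dots,j_T$ once $N$ is large.

Call $x_t$ *ordinary* if it comes from the part $1-\gamma$ of (3.2), and *planted* otherwise. Consider ideal outputs, drawn from $\rho(\cdot|x_t)$ at ordinary points and equal to $\ell(x_t)$ at planted points. The $t$-th ideal sample depends on the random indices only through $j_t$. After averaging over the indices, the ideal samples therefore have law $P^{\otimes T}$.

The actual outputs can be coupled to equal the ideal ones unless an ordinary point falls in $U$, or a planted point receives the value of weight $\tau$. These events have total probability at most $T^2/N+T\tau$. Let $N\to\infty$ and then $\tau\to0$. ∎

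We combine this with the two-point argument for contamination of Chen, Gao and Ren [14].

**Proposition 13.** *Under the assumptions of Theorem 6, $\mathcal R_T\ge\frac12\omega(M\sqrt{\delta_T})$.*

*Proof.* We may assume $\delta=\delta_T>0$. Take a nonzero $f\in\mathcal F$ with $\|f\|_1\le\frac12M\sqrt\delta$, and put

$$B=\frac M{\sqrt\delta},\qquad \ell=(B+|f|)\operatorname{sign}f,\qquad p=\frac{|f|}{B+|f|},\qquad\gamma=\frac p{1+p}.$$

The conditional distributions $\rho_\pm(\cdot|x)=p[\pm\ell]+(1-p)[0]$ have means $\pm f$. They satisfy

$$\int y^2d\rho_\pm=B\|f\|_1+\|f\|_2^2\le\tfrac34M^2,\qquad\int\gamma\,d\mu\le\int p\,d\mu\le\delta/2 .$$

Moreover,

$$(1-\gamma)\rho_\pm(\cdot|x)+\gamma[\mp\ell]=\frac{p[\ell]+p[-\ell]+(1-p)[0]}{1+p}$$

does not depend on the sign. By Lemma 12, there are mixtures of admissible problems with regression functions $f$ and $-f$ whose sample laws are arbitrarily close. Hence $\mathcal R_T\ge\|f\|_2$ by (3.1). Taking the supremum over $f$ gives $\mathcal R_T\ge\omega(\frac12M\sqrt\delta)\ge\frac12\omega(M\sqrt\delta)$. ∎

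### 3.3 Upper Estimate for the Total Error

A linear estimator can magnify the effect of drift. We show that its excess error is essentially confined to a few low dimensional subspaces, and we estimate again inside them. The use of leading principal components for this purpose goes back to robust mean estimation [15].

Assume the hypotheses of Theorem 6, and put

$$n=\lfloor T/4\rfloor,\quad m=\max\{1,\lceil n\delta_{\lceil T/2\rceil}\rceil\},\quad\epsilon=\frac mn\le1,\quad B=\frac M{\sqrt\epsilon},\quad\eta=M\sqrt\epsilon .$$

Split the last $2n$ indices into blocks $I_1,I_2$ of size $n$. Removing the common part of $\mu_t$ and $\mu$ shows that each of these samples has a law of the form

$$(1-\gamma_t(x))\rho+\nu_t,\qquad0\le\gamma_t\le1,\quad\nu_t\ge0,\quad\nu_t(Z)=\int\gamma_t\,d\mu\le\epsilon. \tag{3.3}$$

We use nothing else about the drift. Write $\bar y=y1_{\{|y|\le B\}}$. Then (2.1) and (3.3) give

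$$\mathbb E\bar y_t^2\le2M^2,\qquad\mathbb P(|y_t|>B)\le2\epsilon. \tag{3.4}$$

Fix $g\ne0$ as in Definition 2, with values in a finite dimensional space $H$. We first deal with the mass $\gamma_t\mu$ that the drift removes.

**Lemma 14.** *There is a set $\mathcal D\subset H$ with $\log|\mathcal D|\le m$ such that every point of*

$$\Gamma=\Big\{G(\gamma f):f\in\mathcal F,\ 0\le\gamma\le1,\ \int\gamma\,d\mu\le\epsilon\Big\}$$

*lies within $CM|g|/\sqrt{qn}$ of $\mathcal D$.*

*Proof.* Write $f=f_1+f_2$, where $f_2$ is the component belonging to eigenvalues greater than $k^2\epsilon$. By (2.2) and (2.4),

$$\|f_1\|_2\le\tfrac M2\epsilon^q,\qquad\|f_2\|_\infty\le Rk\sup_{k^2\epsilon\le\lambda\le k^2}\lambda^{r-1/2}\le\tfrac M2\epsilon^{q-1/2}.$$

Hence $(\int\gamma f^2d\mu)^{1/2}\le M\epsilon^q$. Let $\xi$ be a standard Gaussian vector in $H$, and put $u(x)=\langle g(x),\xi\rangle$. Hölder's inequality for the measure $\gamma\mu$ gives

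$$\langle G(\gamma f),\xi\rangle=\int\gamma fu\,d\mu\le M\epsilon^q\,\|u\|_{1/q}\,\epsilon^{1/2-q}.$$

Each $u(x)$ is centered Gaussian with variance at most $|g|^2$, so $\mathbb E\|u\|_{1/q}\le|g|/\sqrt q$. Thus

$$\mathbb E\sup_{v\in\Gamma}\langle v,\xi\rangle\le M|g|\sqrt{\epsilon/q}.$$

Sudakov's inequality [16, Theorem 3.18] states that the number $N(\tau)$ of balls of radius $\tau$ needed to cover $\Gamma$ satisfies $\tau\sqrt{\log N(\tau)}\le C\,\mathbb E\sup_{v\in\Gamma}\langle v,\xi\rangle$. Take $\tau=CM|g|\sqrt{\epsilon/(qm)}$. ∎

For $t\in I_1$, let $v_t=y_tg(x_t)$ and $\bar v_t=\bar y_tg(x_t)$. Let $W\subset H$ be spanned by the $v_t$ with $|y_t|>B$, together with the first $\min\{m,\dim H\}$ eigenvectors of $\sum_{I_1}\bar v_t\otimes\bar v_t$. Define the candidate set

$$\mathcal L=\frac1n\sum_{t\in I_1}v_t+W+\mathcal D .$$

**Proposition 15.** *We have $\mathbb E\dim W\le3m$ and*

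$$\mathbb E\operatorname{dist}(f_\rho,\mathcal L)\le\|A-GA\|+\frac{CM|g|}{\sqrt{qn}} .$$

*Proof.* The first claim follows from (3.4). Enlarge the probability space so that $\chi_t\in\{0,1\}$ records whether sample $t$ came from $\nu_t$, keeping independence over $t$. With $\gamma=n^{-1}\sum_{I_1}\gamma_t$, we have

$$f_\rho-\frac1n\sum_{I_1}v_t=(f_\rho-Gf_\rho)+G(\gamma f_\rho)-\Xi-\frac1n\sum_{I_1}\chi_tv_t,$$

where $\Xi=n^{-1}\sum_{I_1}(1-\chi_t)v_t-G((1-\gamma)f_\rho)$.

The first term has norm at most $\|A-GA\|$, and Lemma 14 applies to the second. The vector $\Xi$ is centered, and $\mathbb E\|\Xi\|_2^2\le M^2|g|^2/n$ by (2.1).

For the last term, note that $v_t-\bar v_t\in W$. The $(m+1)$-st eigenvalue of $\sum\bar v_t\otimes\bar v_t$ is at most its trace divided by $m$. Therefore

$$\operatorname{dist}\Big(\sum\chi_tv_t,W\Big)\le\Big(\frac{|g|^2}m\sum\bar y_t^2\Big)^{1/2}\Big(\sum\chi_t\Big)^{1/2}.$$

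Since $\mathbb E\sum\chi_t\le m$, the Cauchy–Schwarz inequality and (3.4) bound the expectation of this by $M|g|\sqrt{2n}$. Divide by $n$ and add the four estimates. ∎

The second stage uses a standard duality from optimal recovery; see [17].

**Lemma 16.** *For each unit vector $v\in L^2(\mu)$ there is a Borel function $\varphi_v$ with*

$$\sup_x|\varphi_v(x)|\le\omega(\eta)/\eta,\qquad\sup_{f\in\mathcal F}|\langle f,v-\varphi_v\rangle|\le\omega(\eta).$$

*Proof.* Give $L^2\times L^1$ the norm $\max\{\|h\|_2,\|f\|_1/\eta\}$. On the subspace of pairs $(h,Ah)$, the functional $\langle Ah,v\rangle$ has norm at most $\omega(\eta)$. By the Hahn–Banach theorem it equals $\langle h,\psi\rangle+\langle Ah,\varphi_v\rangle$ for some $\psi,\varphi_v$ with $\|\psi\|_2+\eta\|\varphi_v\|_\infty\le\omega(\eta)$. Choose a version of $\varphi_v$ that obeys its bound everywhere. ∎

Differences of elements of $\mathcal L$ lie in a union of at most $|\mathcal D|^2$ subspaces, each of dimension at most $\dim W+1$. Taking $1/2$-nets of their unit spheres gives a set $\mathcal V$ of unit vectors with

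$$|\mathcal V|\le e^{2m}5^{\dim W+1},\qquad\|u-u'\|_2\le2\max_{v\in\mathcal V}|\langle u-u',v\rangle|\quad(u,u'\in\mathcal L). \tag{3.5}$$

These nets actually give the constant $8/7$ in place of $2$. We may therefore move their points into one fixed finite $1/4$-net of the sphere of $H$, which allows all choices to be made measurably.

Following the minimum distance method [18], put

$$\hat s(v)=\frac1n\sum_{t\in I_2}\bar y_t\varphi_v(x_t),\qquad\hat f\in\arg\min_{u\in\mathcal L}\ \max_{v\in\mathcal V}|\langle u,v\rangle-\hat s(v)| .$$

The minimum exists because $\mathcal L$ is closed and the objective is coercive on it by (3.5).

**Proposition 17.** $\mathbb E\|\hat f-f_\rho\|_2\le5\,\mathbb E\operatorname{dist}(f_\rho,\mathcal L)+64\,\omega(\eta)$.

*Proof.* Write $\omega=\omega(\eta)>0$ and $\Delta=\max_{v\in\mathcal V}|\hat s(v)-\langle f_\rho,v\rangle|$. Condition on the first block, which fixes $\mathcal V$. By (3.3), (2.1) and Lemma 16,

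$$|\mathbb E\hat s(v)-\langle f_\rho,v\rangle|\le\Big(2\epsilon B+\frac{M^2}B\Big)\frac\omega\eta+\omega=4\omega .$$

The variables $Y_t=(\epsilon/\omega)\bar y_t\varphi_v(x_t)$ satisfy $|Y_t|\le1$ and $\mathbb EY_t^2\le2\epsilon$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get

$$\mathbb E\exp\Big(\pm\sum_{I_2}(Y_t-\mathbb EY_t)\Big)\le e^{2m}.$$

Jensen's inequality then gives

$$\mathbb E\max_{v\in\mathcal V}|\hat s(v)-\mathbb E\hat s(v)|\le\frac\omega m\big(2m+\log(2|\mathcal V|)\big).$$

Now average over the first block. By (3.5) and Proposition 15,

$$\mathbb E\log(2|\mathcal V|)\le\log2+2m+(3m+1)\log5\le10m .$$

Hence $\mathbb E\Delta\le16\omega$.

Let $u^*\in\mathcal L$ be nearest to $f_\rho$. The objective at $u^*$, and so also at $\hat f$, is at most $\|u^*-f_\rho\|_2+\Delta$. By (3.5),

$$\|\hat f-u^*\|_2\le4(\|u^*-f_\rho\|_2+\Delta).$$

The triangle inequality completes the proof. ∎

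### 3.4 Proofs of the Main Results

**Proof of Theorem 4.** Let $f=\|A\|e_1$, a bounded element of $\mathcal F$. Put

$$\sigma_t^2=2^t\|f\|_\infty^2/\zeta^2,\qquad p_t=\min\{1,2^{-t-1}M^2/\sigma_t^2\}.$$

For each $t$, partition $X$ into finitely many Borel cells of diameter at most $\delta_t^{1/s}$. In each cell choose a subset carrying the fraction $p_t$ of its mass, and let $U_t$ be the union of these subsets.

The measure $\mu_t=p_t^{-1}1_{U_t}\mu$ gives every cell the same mass as $\mu$. Hence $\|\mu_t-\mu\|_{(C^s)^*}\le\delta_t$.

The function $\sigma^2=\sum_t\sigma_t^21_{U_t}$ has integral at most $M^2/2$. Set it to zero on the null set where it is infinite. The conditional distributions $\mathcal N(\pm f(x),\sigma^2(x))$ then satisfy (2.1).

Almost surely $\sigma^2(x_t)\ge\sigma_t^2$. For every $T$, the Kullback–Leibler divergence between the two sample laws is therefore at most

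$$\sum_{t\ge1}2\|f\|_\infty^2/\sigma_t^2=2\zeta^2 .$$

Pinsker's inequality bounds their total variation distance by $\zeta$, and (3.1) gives the first claim. Letting $\zeta\to0$ gives $\mathcal R_T\ge\|A\|$, and the zero estimator attains this value. ∎

**Proof of Theorem 6.** Propositions 11 and 13 give the lower bound. Propositions 15 and 17, with an infimum over $g$, give

$$\mathcal R_T\le Cq^{-1/2}\Phi(M/\sqrt n)+64\,\omega(M\sqrt\epsilon).$$

We have $n\ge T/7$ and $\epsilon\le8\max\{\delta_{\lceil T/2\rceil},1/T\}$. Proposition 3 turns this into the stated upper bound. ∎

**Proof of Theorem 8.** For any distinct frequencies, $A$ has the eigenvalue $Rj^{-\alpha}$ on the span of $\cos2\pi n_jx$ and $\sin2\pi n_jx$.

*The order of $\Phi$.* Projection onto the first $N$ frequencies gives $\Phi(\eta)\le RN^{-\alpha}+\eta\sqrt{2N}$.

Conversely, let $h_j=\sqrt2\cos2\pi n_jx$. For any $g$, Bessel's inequality gives $\sum_j\|Gh_j\|_2^2\le|g|^2$. If $\|Gh_j\|_2\le1/2$ for some $j\le N$, then $\|A-GA\|\ge RN^{-\alpha}/2$. Otherwise $|g|\ge\sqrt N/2$. So $\Phi(\eta)\ge\frac12\min\{RN^{-\alpha},\eta\sqrt N\}$. Take $N=\lceil(M/\eta)^{2/(2\alpha+1)}\rceil$.

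*The frequencies.* For each $i\ge0$, divide the indices $2^i\le j<2^{i+1}$ into consecutive runs of length $2^{\lfloor\vartheta i\rfloor}$. List all runs in order as $\Lambda_0,\Lambda_1,\dots$. Then $|\Lambda_l|\le2^l$, and $|\Lambda_l|\le j^\vartheta$ for $j\in\Lambda_l$. Assign to $\Lambda_l$ the consecutive frequencies starting at $2^l$. They lie in $[2^l,2^{l+1})$.

*The upper bound on $\omega$.* Let $f\in\mathcal F$. Write $f_l$ for its component on run $l$, and $c_j$ for the $L^2$ norm of its component at frequency $n_j$. Then $\sum j^{2\alpha}c_j^2\le R^2$.

Choose $2<p<\infty$ such that $u=1-2/p$ satisfies $\tau:=\vartheta u/(2\alpha)\le1$. Since $\|f_l\|_\infty\le\sqrt{2|\Lambda_l|}\,\|f_l\|_2$, we have $\|f_l\|_p^2\le(2|\Lambda_l|)^u\|f_l\|_2^2$.

The Littlewood–Paley theorem [19, Chapter XV] states that $\|f\|_p\le C_p\|(\sum_l|f_l|^2)^{1/2}\|_p$ for the dyadic components of a function of mean zero. Together with the inequalities of Minkowski and Hölder, it gives

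$$\|f\|_p^2\le C_p^2\sum_l\|f_l\|_p^2\le2C_p^2\sum_jj^{\vartheta u}c_j^2\le2C_p^2R^{2\tau}\|f\|_2^{2(1-\tau)}.$$

Insert this into Hölder's inequality $\|f\|_2^{1+u}\le\|f\|_1^u\|f\|_p$. We obtain $\|f\|_2^{1+\vartheta/(2\alpha)}\lesssim\|f\|_1$, which is the required bound.

*The lower bound on $\omega$.* Take a run at level $i$, with length $\ell=2^{\lfloor\vartheta i\rfloor}$ and first frequency $n^*$. Put $N=\lceil\ell/2\rceil$, and let

$$F_N(x)=\sum_{|h|<N}(1-|h|/N)e^{2\pi\mathrm ihx}$$

be the Fejér kernel. The function $P(x)=F_N(x)\cos2\pi(n^*+N-1)x$ uses only frequencies of this run. It satisfies $\|P\|_1\le1$ and $\|P\|_2^2\ge N/4\ge\ell/8$.

Thus $R2^{-(i+1)\alpha}P/\|P\|_2$ belongs to $\mathcal F$. Its $L^2$ norm has order $2^{-i\alpha}$, and its $L^1$ norm is $O(2^{-i(\alpha+\vartheta/2)})$. Letting $i$ vary and using monotonicity and scaling gives $\omega(\eta)\gtrsim\eta^{2\alpha/(2\alpha+\vartheta)}$ for $0<\eta\le M$.

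The formula for $\mathcal R_T$ now follows from Theorem 6. ∎

## 4. Discussion

We have found the order of the minimax risk under the unbounded hypothesis (2.1), for a known nonatomic limit marginal and the normalization (2.2). Three observations follow.

- **Weakening the moment hypothesis has a polynomial price.** Suppose instead that $\int y^2d\rho(y|x)\le M^2$ for all $x$. Then $|f_\rho|\le M$, and the linear estimator $n^{-1}\sum_{I_1}v_t$ has expected error at most $\|A-GA\|+M|g|(n^{-1/2}+2\delta_{\lceil T/2\rceil})$. Total variation drift $t^{-1/2}$ then leaves the bound $C\Phi(M/\sqrt T)$ intact for every kernel. Under (2.1), the same drift halves the learning exponent for the kernel with $n_j=j$ in Theorem 8.

- **Under (2.1), drift costs as much as arbitrary outliers.** Theorem 6 with $\delta_t\equiv\delta$ also holds for i.i.d. samples from $(1-\delta)\rho+\delta\nu$, with $\nu$ an arbitrary distribution on $Z$. Indeed, these laws satisfy (3.3), and Proposition 11 applies with $\nu=\rho$. In Proposition 13 we have $d_{TV}(\rho_+,\rho_-)\le\delta/2$. So $(1-\delta)\max\{\rho_+,\rho_-\}$ has mass at most one and extends to a common contaminated law.

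- **The upper bound is statistical.** Our estimator uses $\mu$ and the drift level, and it searches over exponentially large nets. We make no claim about efficient computation or adaptation. We also leave open the order of the risk for sequences with $\delta_{\lceil T/2\rceil}$ much larger than $\delta_T+1/T$. Related questions about unequal corruption levels are studied in [20].
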